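\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nseq}{n_{\rm seq}}
\newcommand{\ncon}{n_{\rm con}}
\newcommand{\nend}{n_{\rm end}}
\title{Sample Size Limits for Generalizing Couple-Randomized Trials Without Partner Linkage or Assumed Additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment effect is additive in the two partners' profiles, its population average does not depend on who is married to whom, so the target survey need not link spouses. We determine how many trial couples it takes to stop assuming additivity. We ask for an interval that is valid under every interaction pattern and every pairing, and that is at most $\eps$ longer than the sharp identified set when the effect happens to be additive apart from one specified interaction. Outcomes are bounded, the survey margins are known, and any couple type can be recruited. For every pair of margins, we give the smallest sequential trial size in closed form, up to absolute constant factors in the size and in $\eps$. When the two sorted margins are equal, we do the same at the 95\% level for conventional trials, whose couple types are fixed or drawn independently. For those margins and trials we also find the size needed to estimate the sharp bounds with no model, and the plug-in transport program attains it. With $d\ge2$ equally common profiles per partner and small $\eps$, the three sizes have orders $d/\eps^2$, $d^2/\eps^2$, and $d^2\log d/\eps^2$. With linkage, order $1/\eps^2$ is enough.
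\end{abstract}

\section{Introduction}

Programs for chronic illness often treat both members of a couple, and the benefit to one partner may depend on the traits of both \citep{martire2010,kenny2006}. A trial of such a program is meant to inform decisions about a wider population, which is usually described by a survey. Some surveys report wives and husbands separately. The analyst then knows how common each wife profile and each husband profile is, but not how the profiles are paired.

\citet{hait2026} worked out what can be identified in this setting. If the effect is a wife term plus a husband term, the pairing is irrelevant. A specified interaction can be learned from a cycle of enrolled couple types. If the cell effects are arbitrary but known, the target effect lies between two optimal transport values. In that paper's example, missing linkage was the smaller obstacle. The paper also cautions that its estimates lean heavily on the fitted model, and it asks which recruitment designs close cycles most cheaply.

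Without linkage, a small error in the model can have a large consequence. Suppose each partner has $d$ equally common profiles. Let the effect be $\eps$ in $d$ couple types that match the wife profiles one to one with the husband profiles, and zero elsewhere. Only a fraction $1/d$ of the types is affected. Yet the survey cannot exclude that these are the only types in the population. An interval that does not rely on the model must rule out every table of this kind, even when the true effect is zero for everyone.

This raises three questions. How many couples does it take to rule out such tables? How much does the answer depend on the way couples are recruited? And how many does it take to estimate the transport bounds when no model holds?

\section{Literature Review}

Sharp bounds from data sets that cannot be linked are well established \citep{ridder2007,fan2014}. Limit distributions are available for transport values with estimated costs \citep{hundrieser2024}. Our criterion comes from the theory of adaptive confidence sets, which requires coverage on a large model and measures length on a small one \citep{cailow2004,robins2006}. The form of our answers, an explicit function of a known distribution with its rarest points removed, follows the instance-optimal identity test of \citet{valiant2017}.

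The closest results concern the detection of sparse signals. When all cells are observed equally often, a planted perfect matching cannot be detected until its signal is comparable to the noise in a single cell \citep{addario2010,choi2026}. \citet{castro2014} proved a lower bound for sequential sampling against symmetric families of supports, including matchings. \citet{chen2017} gave a fast randomized test of a zero mean vector against all vectors of large Euclidean norm. For uniform margins, Gaussian noise, and a fully specified null, these results already yield the order $d^2/\eps^2$ for the balanced design, and the order $d/\eps^2$ up to logarithms for sequential sampling. For general combinatorial problems, the known lower bound is the value of a convex program. The general upper bounds add a union-bound or Gaussian-width term, which can be larger by a factor of the dimension \citep{chen2017,katz2020}. Detection with unequal noise levels has been studied when those levels are given \citep{laurent2012,chhor2022}.

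The value of a matching or transport problem has also been studied with noiseless queries to the cost table. For fixed $\eps$, an algorithm that chooses its queries needs only $d^{2-\Omega_\eps(1)}$ of them \citep{beretta2024}, and the exponent must approach 2 as $\eps\to0$ \citep{azarmehr2025}. For nonsmooth functionals of noisy means, lower bounds usually come from priors with matching moments \citep{lepski1999,cailow2011}. We use that method for Theorem~\ref{thm:end}.

We borrow four other ideas. Random four-cycles are used to test for direct sums \citep{dinur2019}. Running many crude checks alongside a few precise ones is Levin's work investment strategy \citep{goldreich2017}. Each of our checks is a one-sided sequential test in the style of \citet{wald1947}. Lemma~\ref{lem:round} is a simple form of the rounding used for demand matching \citep{shepherd2007}. We know of no earlier matching bounds for our problems under nonuniform margins, and of no earlier version of Theorem~\ref{thm:end} even under uniform margins.

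\section{Objectives}

This study has three objectives, all under Assumptions (A1)--(A3) below. The first is to find the least that any trial must pay to drop additivity. For every pair of margins, we show that the price is the square of an explicit index, with no logarithmic gap between the lower and upper bounds (Theorem~\ref{thm:seq}). The second is to find the price for trials that use fixed quotas or independent sampling. For equal margins it is given by a different index, and it can be quadratically larger (Theorem~\ref{thm:con}). The third is to learn whether the transport bounds of \citet[Proposition~3]{hait2026} can be estimated more cheaply than by plugging in cell means. For equal margins and the same class of trials, they cannot, beyond constant factors (Theorem~\ref{thm:end}).

Section~\ref{sec:audit} describes a recruitment design that attains the first bound. Section~\ref{sec:example} gives numerical lower bounds for 18 profiles per partner.

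\section{Notation and Assumptions}

We consider one stratum of couples, such as one race group. Wife profiles $a=1,\dots,d_w$ have target shares $p_1\ge\dots\ge p_{d_w}>0$. Husband profiles $b=1,\dots,d_h$ have shares $q_1\ge\dots\ge q_{d_h}>0$. The cumulative shares are $P_a$ and $Q_b$, with $P_0=Q_0=0$. A couple type is a pair $j=(a,b)$. The outcome $Y$ may belong to either partner or be their average. The effect $\tau_j$ is the mean of $Y$ in arm $A=1$ minus its mean in arm $A=0$.

A \emph{pairing} is a joint table $\gamma$ with margins $p$ and $q$, and $\Gamma$ is the set of pairings. The target effect is $\ip\gamma\tau=\sum_j\gamma_j\tau_j$ for the true pairing. Its sharp identified set is $[L,U]$, where
\[
L=\min_{\gamma\in\Gamma}\ip\gamma\tau,\qquad U=\max_{\gamma\in\Gamma}\ip\gamma\tau .
\]

Our assumptions are as follows. (A1) Each enrolled couple's outcome is a fresh draw from a law on $[0,1]$ that depends only on its type and arm, and $\tau$ is the same in the trial and the target. The laws are otherwise unrestricted. (A2) The margins are known, and nothing else is known about the pairing. (A3) Any type can be recruited on request. Only the upper bounds use (A3).

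A \emph{sequential trial} of size $n$ enrolls at most $n$ couples. It may choose each type and arm using earlier outcomes and outside randomization. A \emph{conventional trial} draws its $n$ types independently from distributions $\pi_1,\dots,\pi_n$ that are fixed in advance. This covers fixed quotas as well as random sampling from any trial population.

The \emph{working model} is that of \citet[Proposition~4]{hait2026},
\begin{equation}\label{eq:model}
\tau_{ab}=\alpha_a+\beta_b+\eta\,h_{ab},
\end{equation}
where $\alpha,\beta,\eta$ are unknown and $h$ is a specified table, possibly zero. We place two requirements on an interval $I$.
\begin{itemize}
\item[(V)] For all outcome laws and all $\gamma\in\Gamma$, $\PP\{\ip\gamma\tau\in I\}\ge1-\delta$.
\item[(S)] Whenever \eqref{eq:model} holds, $\PP\{\mathrm{length}(I)\le U-L+\eps\}\ge1-\delta$.
\end{itemize}
Let $\nseq(\eps,\delta)$ be the smallest size of a sequential trial that admits such an interval. Let $\ncon(\eps)$ be the smallest size of a conventional trial that does so with $\delta=0.05$. Let $\nend(\eps)$ be the smallest size of a conventional trial that estimates both $L$ and $U$ within $\eps$, with probability at least $0.95$, for all outcome laws.

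Very rare profiles can be ignored. For $s>0$, put $K_w(s)=\#\{a:1-P_{a-1}>s\}$, and define $K_h(s)$ likewise. Wife profiles $a\le K_w(s)$ are \emph{retained} at level $s$. The others have total share at most $s$, and the same holds for husbands. When $p=q$ we write $K(s)$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\section{Sample Size}

Two benchmarks are useful. With linkage, we can draw types from the true pairing, and order $\log(1/\delta)/\eps^2$ couples give an interval of length $\eps$. The same order is enough for (S) without linkage if coverage is required only under \eqref{eq:model} (Section~\ref{sec:pilot}). Neither benchmark depends on the margins.

\subsection{Sequential trials}

In each type, call the partner whose profile lies further into the tail of its own margin the \emph{index partner}. Thus the wife is an index partner of $(a,b)$ if $Q_b\le P_a$, and the husband is one if $P_a\le Q_b$. Define
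\[
m_a=\sum_{b:\,Q_b\le P_a}\min\Big(1,\frac{q_b}{p_a}\Big),\qquad
m'_b=\sum_{a:\,P_a\le Q_b}\min\Big(1,\frac{p_a}{q_b}\Big).
\]
So $m_a$ counts the types in which wife profile $a$ is an index partner, and husband profiles rarer than $a$ count fractionally. Our index is
\begin{equation}\label{eq:kappa}
\kappa_s=\sum_{a\le K_w(s)}p_a\sqrt{m_a}+\sum_{b\le K_h(s)}q_b\sqrt{m'_b}.
\end{equation}

\begin{theorem}[The price of dropping additivity]\label{thm:seq}
Under (A1)--(A3), for all margins $p,q$, every $h$, $0<\eps\le1$, and $0<\delta\le0.05$,
\[
c\,\frac{\kappa_{C\eps}^2}{\eps^2}\log\frac1\delta\;\le\;\nseq(\eps,\delta)\;\le\;C\,\frac{\kappa_{c\eps}^2}{\eps^2}\log\frac1\delta .
\]
The lower bound holds even if outcomes are binary and (S) is required only at $\tau\equiv0$. The interval that attains the upper bound covers all of $[L,U]$ with probability at least $1-\delta$.
\end{theorem}

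The two sides differ only by a constant factor and a constant rescaling of $\eps$. The price is paid at $\tau\equiv0$, where the identified set is a single point. A narrow identified set therefore does not imply that missing linkage is cheap. When $p=q$ we have $m_a=m'_a=a$, so $\kappa_s=2\sum_{a\le K(s)}p_a\sqrt a$.

\subsection{Conventional trials}

\begin{theorem}[Fixed quotas or independent sampling]\label{thm:con}
Assume (A1)--(A3) and $p=q$. Let $\lambda_s=\sum_{a\le K(s)}a^{3/5}p_a^{4/5}$. For every $h$ and $0<\eps\le1$,
\[
c\,\frac{\lambda_{C\eps}^{5/2}}{\eps^2}\;\le\;\ncon(\eps)\;\le\;C\,\frac{\lambda_{c\eps}^{5/2}}{\eps^2}.
\]
\end{theorem}

The lower bound applies to every choice of quotas or sampling probabilities. It is not caused by a lack of overlap, since the trial may enroll every type.

\subsection{Estimating the sharp bounds}

\begin{theorem}[The plug-in program is optimal]\label{thm:end}
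Assume (A1)--(A3) and $p=q$. Let $\omega_s=\sum_{a\le K(s)}(a\log 2a)^{1/3}p_a^{2/3}$. For $0<\eps\le1$,
\[
c\,\frac{\omega_{C\eps}^{3}}{\eps^2}\;\le\;\nend(\eps)\;\le\;C\,\frac{\omega_{c\eps}^{3}}{\eps^2}.
\]
The upper bound is attained, with suitable quotas, by solving the two transport programs for the table of estimated cell effects.
\end{theorem}

\subsection{Two families of margins}

\begin{corollary}\label{cor:rates}
Assume (A1)--(A3), let $\delta=0.05$, and let $\eps$ be below a small absolute constant.

(i) For all margins, $\nseq\le C\min(d_w,d_h)/\eps^2$, and uniform margins attain this order.

(ii) With $d\ge2$ equally common profiles per partner,
\[
\nseq\asymp\frac d{\eps^2},\qquad \ncon\asymp\frac{d^2}{\eps^2},\qquad \nend\asymp\frac{d^2\log d}{\eps^2}.
\]

(iii) Let $p_a=q_a\propto a^{-\nu}$ on $d\ge\eps^{-1/(\nu-1)}$ profiles, with $\nu>1$. Up to factors depending only on $\nu$, the sizes are as follows.
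\begin{center}\upshape
\begin{tabular}{llll}
\toprule
 & $\nseq$ & $\ncon$ & $\nend$\\
\midrule
$\nu>2$ & $\eps^{-2}$ & $\eps^{-2}$ & $\eps^{-2}$\\
$\nu=2$ & $\eps^{-2}$ & $\eps^{-2}\log^{5/2}(1/\eps)$ & $\eps^{-2}\log^4(1/\eps)$\\
$3/2<\nu<2$ & $\eps^{-2}$ & $\eps^{-2/(\nu-1)}$ & $\eps^{-2/(\nu-1)}\log(1/\eps)$\\
$\nu=3/2$ & $\eps^{-2}\log^2(1/\eps)$ & $\eps^{-4}$ & $\eps^{-4}\log(1/\eps)$\\
$1<\nu<3/2$ & $\eps^{-1/(\nu-1)}$ & $\eps^{-2/(\nu-1)}$ & $\eps^{-2/(\nu-1)}\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

So a long tail of rare profiles changes the rate itself. For $3/2<\nu\le2$, a sequential trial keeps the usual order $\eps^{-2}$ and no conventional trial does. For $\nu\le3/2$, no trial keeps it.

\section{Estimation: A Sequential Cycle Audit}\label{sec:audit}

The design first fits the working model in a small pilot. It then searches at random for departures that would matter under some pairing.

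\subsection{Scores and pilot}\label{sec:pilot}

Assign arms by a fair coin. A couple of type $j$ then gives a \emph{score} $W=(2A-1)(2Y-1)\in[-1,1]$ with mean $\tau_j$. For any table $x$, let
\[
R_{ab}(x)=\sum_{a',b'}p_{a'}q_{b'}\,(x_{ab}-x_{ab'}-x_{a'b}+x_{a'b'})
\]
be its average contrast over the four-cycles through $(a,b)$. With $\Psi=\sum_{a,b}p_aq_b\tau_{ab}$, every pairing satisfies
\begin{equation}\label{eq:decomp}
\ip\gamma\tau=\Psi+\ip\gamma{R(\tau)}.
\end{equation}
To obtain a \emph{cycle score} $X$ for $(a,b)$, draw fresh profiles $a'\sim p$ and $b'\sim q$, enroll one couple at each of the four corners, and take the alternating sum of their scores. Then $X\in[-4,4]$ and $\E X=R_{ab}(\tau)$.

The pilot computes two averages. The first, $\hat\Psi$, uses couples whose two profiles are drawn independently from $p$ and $q$. For the second, choose the four-cycle on which the contrast $H$ of $h$ is largest in absolute value. Let $\bar X$ be the average alternating sum of scores on that cycle. Put $\hat R=(\bar X/H)R(h)$, or $\hat R=0$ if $H=0$, and let $D=R(\tau)-\hat R$. Since $|R_j(h)|\le|H|$,
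\begin{equation}\label{eq:D}
|D_j|\le8\ \text{ always},\qquad |D_j|\le|\bar X-\E\bar X|\ \text{ under \eqref{eq:model}}.
\end{equation}
For $x\ge0$, define
\[
I(x)=\Big[\hat\Psi+\min_{\gamma\in\Gamma}\ip\gamma{\hat R}-x,\ \ \hat\Psi+\max_{\gamma\in\Gamma}\ip\gamma{\hat R}+x\Big].
\]
By \eqref{eq:decomp}, $I(x)$ contains $[L,U]$ if $x\ge|\hat\Psi-\Psi|+\max_\gamma\ip\gamma{|D|}$. Its length is at most $U-L+2x+2\max_j|D_j|$.

\subsection{The audit}

Let $\zeta=\eps/50$, $\kappa=\kappa_\zeta$, $\mu=4\log(2/\delta)/\zeta$, and $u_{ab}=\min(p_a,q_b)$. No pairing gives type $j$ a share above $u_j$.
\begin{enumerate}
\item Run a pilot large enough that, with probability at least $1-\delta/4$, both averages are within $\zeta/4$ of their means.
\item Make a list of entries $(j,f)$, one for each type $j$ and each index partner of $j$ whose profile is retained at level $\zeta$. The tolerance is $f=\zeta(1+\sqrt{m_a}/\kappa)$ for a wife and $f=\zeta(1+\sqrt{m'_b}/\kappa)$ for a husband.
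\item For each entry, each $t\in\{f,2f,4f,\dots\}$ with $t\le8$, and each sign $\sigma=\pm1$, schedule an independent Poisson number of checks with mean $\mu u_jt$.
\item Run the checks in turn. A check collects cycle scores $X_1,X_2,\dots$ for its type and ends at the first $k$ for which
\[
S_k=\sum_{i\le k}\{\sigma(X_i-\hat R_j)-t/2\}\le-16/t .
\]
\item If all checks end within a total of $C\kappa^2\log(1/\delta)/\zeta^2$ cycle scores, report $I(21\zeta)$. Otherwise stop at that cap and report $[-1,1]$.
\end{enumerate}
A check ends quickly if the model fits its type. If the misfit is at least $t$ in the direction $\sigma$, the check is likely to exhaust the cap. No single check ever declares a failure, so no correction for multiple testing is needed.

\begin{remark}[No interim looks]\label{rem:fixed}
The checks can be given fixed lengths at the cost of a factor $C\log\{\min(d_w,d_h)/(\eps\delta)\}$ in the size. All types are then chosen before any outcome is seen. This trial is still not conventional, because it enrolls many couples from each of a few randomly chosen types. For uniform margins, that concentration accounts for all but a logarithmic factor of the saving.
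\end{remark}

\section{Worked Example: Eighteen Profiles per Partner}\label{sec:example}

\citet{hait2026} uses 18 profiles per partner. For illustration, we take them to be equally common and set $h=0$, $\eps=0.1$, and $\delta=0.05$. The last two rows below are necessary sizes and apply already to binary outcomes. The calculations are in the appendix.

\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Couples\\
\midrule
Linked survey, or additivity assumed & 2,952 are enough\\
Neither; any sequential trial & more than 8,500 are needed\\
Neither; conventional trial with equal expected counts & more than 37,600 are needed\\
\bottomrule
\end{tabular}
\end{center}

Thus the cost is visible at a realistic number of profiles. Suppose a method uses fewer couples than these bounds require and yet, when there is no effect, gives an interval of length at most $0.1$ with probability $0.95$. Then its coverage is below 95\% for some effect table and some pairing that agrees with the survey.

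\section{Discussion}

Missing linkage has two costs. One is the width $U-L$, which vanishes under additivity. The other is the number of couples needed to show that the width is small, and it remains when the effects are in fact additive. Linked records remove both costs.

The results also bear on overlap. With uniform margins and fixed $\eps$ and $\delta$, the audit enrolls $O(d)$ couples. For large $d$, almost all of the $d^2$ types are absent from the trial, and the interval assumes nothing about their effects. This is possible because chance decides which types are absent. The coverage is averaged over that choice and is not conditional on the enrolled types.

The study has limitations. The audit reports $[-1,1]$ when it does not pass, and its constants are too large for direct use. The upper bounds do not apply to index-patient designs that cannot reach some types. We treat the margins as known and use no outside information on spousal concordance, which could lower the sizes. Theorems~\ref{thm:con} and~\ref{thm:end} require equal sorted margins and a fixed confidence level. Their versions for unequal margins remain open, as does the sequential size for estimating $L$ and $U$ with no model.

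\section*{Statements}
\textbf{Data and code.} No data or simulations were used.

\appendix
\section{Proofs}

\paragraph{A binary submodel.}
All lower bounds use the following laws. Given a table $\tau$ with entries in $[-1,1]$, let $Y$ be Bernoulli with mean $(1+\tau_j)/2$ under treatment and $(1-\tau_j)/2$ under control. Write $\PP_\tau$ for the law of the trial. In either arm, $W=\pm1$ has mean $\tau_j$. The likelihood ratio of $\PP_\tau$ to $\PP_0$ is $\prod_i(1+\tau_{j_i}W_i)$, so the types and scores are sufficient. Let $n_j$ be the expected number of couples of type $j$ under $\PP_0$, so that $\sum_jn_j\le n$. If all $|\tau_j|\le1/2$, the chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_0\|\PP_\tau)=-\tfrac12\sum_jn_j\log(1-\tau_j^2)\le\sum_jn_j\tau_j^2 .
\end{equation}
Let $\mathcal E=\{I\subseteq[-\eps,\eps]\}$. Requirements (V) and (S) imply
\begin{equation}\label{eq:event}
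\PP_0(\mathcal E)\ge1-2\delta,\qquad \PP_\tau(\mathcal E)\le\delta\quad\text{if }U(\tau)>\eps .
\end{equation}
For any event, $\PP_0(\mathcal E^c)+\PP_\tau(\mathcal E)\ge\frac12\exp\{-\mathrm{KL}(\PP_0\|\PP_\tau)\}$ \citep[Lemma~2.6]{tsybakov2009}. Hence
\begin{equation}\label{eq:bh}
U(\tau)>\eps\quad\Longrightarrow\quad \mathrm{KL}(\PP_0\|\PP_\tau)\ge\ell:=\log\frac1{6\delta}\ge0.4\log\frac1\delta .
\end{equation}
The indices $\kappa_s,\lambda_s,\omega_s$ are nonincreasing in $s$ and vanish for $s\ge1$. So we may assume $\eps\le1/6$ in the lower bounds. Taking $\tau\equiv3\eps$ then shows that
\begin{equation}\label{eq:base}
n\eps^2\ge c .
\end{equation}
This also holds for $\nend$, with the event $\{|\hat U|\le\eps\}$ in place of $\mathcal E$.

\paragraph{Three lemmas.}
A \emph{partial pairing} is a nonnegative table whose row and column sums are at most $p_a$ and $q_b$. Adding the normalized product of the unused margins completes it to a pairing. Recall that $u_{ab}=\min(p_a,q_b)$.

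\begin{lemma}[Trimming]\label{lem:trim}
If $\phi_a\ge0$ is nondecreasing in $a$ and a set $B$ of profiles has $p(B)\le s/2$, then $\sum_{a\le K_w(s)}p_a\phi_a\le2\sum_{a\notin B}p_a\phi_a$.
\end{lemma}
\begin{proof}
We may assume $K=K_w(s)\ge1$. The profiles $a\ge K$ have total share above $s$, so those outside $B$ have share at least $p(B)$. Hence $\sum_{a\in B,\,a\le K}p_a\phi_a\le p(B)\phi_K\le\sum_{a\notin B}p_a\phi_a$.
\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
For each $a$ with $m_a>0$ there is a set $B_a$ of husband profiles with $\sum_{b\in B_a}u_{ab}\ge p_am_a/2$, such that
\[
\gamma^\circ_{ab}=\frac{u_{ab}}{4m_a}\mathbf 1\{b\in B_a\}
\]
is a partial pairing, where rows with $m_a=0$ are zero. Also, $\kappa_s\ge1/2$ for $s\le1/4$.
\end{lemma}
\begin{proof}
Let $b(a)=\max\{b\ge0:Q_b\le P_a\}$, so that $p_am_a=\sum_{b\le b(a)}u_{ab}$. Suppose $b(a)\ge1$. Then
\begin{equation}\label{eq:cover}
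Q_{b(a)}+q_{b(a)}\ge P_a,
\end{equation}
because either $Q_{b(a)}=1$ or $P_a<Q_{b(a)+1}\le Q_{b(a)}+q_{b(a)}$. If $q_1\ge p_a$, then $m_a\ge1$. Otherwise $p_am_a=Q_{b(a)}\ge P_a/2$ by \eqref{eq:cover}. In both cases $m_a\ge1/2$.

To bound $\kappa_s$, suppose by symmetry that $p_1\ge q_1$. Then every $b(a)\ge1$, so $\kappa_s\ge(1-s)/\sqrt2\ge1/2$.

Now let the margins be arbitrary again, and define
\[
B_a=\Big\{b\le b(a):\ \sum_{i\le b}u_{ai}\ge p_am_a/2\Big\}.
\]
The excluded profiles $b\le b(a)$ form an initial segment whose $u$-sum is below $p_am_a/2$. This gives the stated bound on $\sum_{b\in B_a}u_{ab}$. Row $a$ of $\gamma^\circ$ sums to at most $p_a/4$.

Fix a column $b$ for which $\mathcal A=\{a:b\in B_a\}$ is nonempty. Let $a_0$ and $a_1$ be the smallest and largest elements of $\mathcal A$, and put $\rho_a=\sum_{i\le b}u_{ai}/u_{ab}$. For $i\le b$, the ratio $\min(x,q_i)/\min(x,q_b)$ is nondecreasing in $x$. So $\rho_a$ is nonincreasing in $a$. For $a\in\mathcal A$ we have $p_am_a\ge u_{ab}\rho_a$, and therefore $u_{ab}/m_a\le p_a/\rho_{a_1}$.

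For $i\ge b$ we have $u_{ai}/u_{ab}\ge q_i/q_b$. Since $b\in B_{a_1}$,
\[
\rho_{a_1}\ge\frac{p_{a_1}m_{a_1}}{2u_{a_1b}}\ge\frac1{2q_b}\sum_{i=b}^{b(a_1)}q_i
=\frac{Q_{b(a_1)}+q_b-Q_b}{2q_b}\ge\frac{P_{a_1}-P_{a_0}}{2q_b}.
\]
The last step uses $q_b\ge q_{b(a_1)}$, inequality \eqref{eq:cover}, and $Q_b\le P_{a_0}$. Treating $a_0$ separately,
\[
\sum_{a\in\mathcal A}\frac{u_{ab}}{m_a}\le\frac{u_{a_0b}}{m_{a_0}}+\frac{P_{a_1}-P_{a_0}}{\rho_{a_1}}\le2q_b+2q_b .
\]
So column $b$ of $\gamma^\circ$ sums to at most $q_b$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
For every table $t\ge0$ there is a set $\mathcal M$ of types such that $\frac12u_j\mathbf 1\{j\in\mathcal M\}$ is a partial pairing, and $\ip\gamma t\le2\sum_{j\in\mathcal M}u_jt_j$ for every partial pairing $\gamma$.
\end{lemma}
\begin{proof}
Examine the types in nonincreasing order of $t_j$. The load of a profile is the sum of $u_j$ over the selected types that contain it. A profile is full once its load reaches its share. Select a type if neither of its profiles is full. Final loads are at most twice the shares, which proves the first claim.

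Let $f_a$ be the value of $t$ at the type that filled wife profile $a$, or zero if it was never filled. Define $g_b$ likewise. Selecting a type fills its rarer profile, so every type has a full profile once it has been examined. Thus $t_{ab}\le f_a+g_b$. All selected types in row $a$ have $t\ge f_a$, so $p_af_a\le\sum_{b:(a,b)\in\mathcal M}u_{ab}t_{ab}$. The same holds for columns. Hence $\ip\gamma t\le\sum_ap_af_a+\sum_bq_bg_b\le2\sum_{\mathcal M}u_jt_j$.
\end{proof}

\paragraph{Theorem~\ref{thm:seq}, lower bound.}
Put $\xi=\ell/(4\eps)$ and $t_j=\min(1/2,\ \xi u_j/n_j)$, with $t_j=1/2$ if $n_j=0$. Take $\mathcal M$ from Lemma~\ref{lem:round}, and let $G=\sum_{\mathcal M}u_jt_j$.

Suppose $G\ge3\eps$, and set $\tau_j=(3\eps/G)\,t_j\mathbf 1\{j\in\mathcal M\}$. Then $\sum_ju_j\tau_j=3\eps$. Since $\tau\ge0$, completing the partial pairing of Lemma~\ref{lem:round} gives $U(\tau)\ge3\eps/2$. But \eqref{eq:kl} gives
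\[
\mathrm{KL}(\PP_0\|\PP_\tau)\le\sum_jn_jt_j\tau_j\le\xi\sum_ju_j\tau_j=3\ell/4,
\]
which contradicts \eqref{eq:bh}. So $G<3\eps$, and $\ip{\gamma^\circ}t\le6\eps$ for the table of Lemma~\ref{lem:spread}.

For $m_a>0$, put $x_a=\sum_{b\in B_a}u_{ab}t_{ab}/(p_am_a)>0$. Then $\sum_ap_ax_a=4\ip{\gamma^\circ}t\le24\eps$. So $B=\{a:m_a>0,\ x_a\ge1/8\}$ has $p(B)\le192\eps$.

Fix $a\notin B$ with $m_a>0$. The profiles $b\in B_a$ with $t_{ab}>4x_a$ have $u$-sum at most $p_am_a/4$. So those with $t_{ab}\le4x_a$ have $u$-sum at least $p_am_a/4$. Each of these has $t_{ab}<1/2$, and hence $n_{ab}=\xi u_{ab}/t_{ab}\ge\xi u_{ab}/(4x_a)$. It follows that $\sum_bn_{ab}\ge\xi p_am_a/(16x_a)$. Summing over these $a$ and using the Cauchy--Schwarz inequality,
\[
\Big(\sum_{a\notin B}p_a\sqrt{m_a}\Big)^2\le\Big(\sum p_ax_a\Big)\Big(\sum\frac{p_am_a}{x_a}\Big)\le24\eps\cdot\frac{16n}\xi=\frac{1536\,n\eps^2}\ell .
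\]
The sequence $m_a$ is nondecreasing, because $P_a$ increases and $p_a$ does not. So Lemma~\ref{lem:trim} applies with $s=384\eps$. The same argument applies to husbands. Together they give $\kappa_{384\eps}^2\le16\cdot1536\,n\eps^2/\ell$. \qed

\paragraph{Theorem~\ref{thm:seq}, upper bound.}
By Hoeffding's inequality, the pilot needs $C\log(1/\delta)/\zeta^2$ couples. Since $\kappa\ge1/2$, the audit has the stated size. Condition on the pilot, so that $D$ is fixed. Give each scheduled check its own infinite sequence of cycle scores, and let $T\le\infty$ be its ending time. The audit passes exactly when these times sum to at most the cap. The increments of $S_k$ have mean $\sigma D_j-t/2$ and lie in an interval of length 8. Hoeffding's lemma gives, for real $\theta$,
\begin{equation}\label{eq:mgf}
\E\exp(\theta S_1)\le\exp\{\theta(\sigma D_j-t/2)+8\theta^2\}.
\end{equation}

\emph{Coverage.} If $\sigma D_j\ge t$, then $\exp(-tS_k/16)$ is a supermartingale by \eqref{eq:mgf}. The maximal inequality gives $\PP(T<\infty)\le e^{-1}<1/2$. Define
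\[
V=\sum_{(j,f)}u_j|D_j|\,\mathbf 1\{|D_j|\ge f\},
\]
where the sum is over the list. Each entry with $|D_j|\ge f$ has a level $t\le8$ and a sign with $|D_j|/2<t\le\sigma D_j$. So the number of checks that never end is Poisson with mean at least $\mu V/4$. If $V>\zeta$, the audit passes with probability at most $\exp(-\mu\zeta/4)=\delta/2$.

Suppose instead that $V\le\zeta$, and fix $\gamma\in\Gamma$. An unlisted type has a profile that is not retained. Such types have $\gamma$-mass at most $2\zeta$, so they contribute at most $16\zeta$ to $\ip\gamma{|D|}$. Entries with $|D_j|<f$ contribute at most
\[
\sum_{a\le K_w(\zeta)}p_a\zeta(1+\sqrt{m_a}/\kappa)+\sum_{b\le K_h(\zeta)}q_b\zeta(1+\sqrt{m'_b}/\kappa)\le3\zeta .
\]
The other entries contribute at most $V$, because $\gamma_j\le u_j$. So $\ip\gamma{|D|}\le20\zeta$, and $I(21\zeta)$ contains $[L,U]$ whenever the pilot is accurate. The interval $[-1,1]$ always contains $[L,U]$. Thus coverage fails with probability at most $\delta/4+\delta/2$.

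\emph{Length.} Suppose \eqref{eq:model} holds and the pilot is accurate. By \eqref{eq:D}, $|D_j|\le\zeta/4\le t/4$ for every check, and $I(21\zeta)$ has length at most $U-L+43\zeta$. It remains to show that the audit passes. Taking $\theta=t/64$ in \eqref{eq:mgf} gives
\[
\PP(T>k)\le\PP(S_k>-16/t)\le\exp(1/4-kt^2/512).
\]
Let $z=\zeta^2/1024$. Since $\zeta\le t\le8$,
\[
\E e^{zT}-1=(e^z-1)\sum_{k\ge0}e^{zk}\,\PP(T>k)\le Cz/t^2 .
\]
The total time $T_{\rm tot}$ is a compound Poisson sum, and $\sum_t1/t\le2/f$ for each entry. Hence
\[
\log\E e^{zT_{\rm tot}}\le Cz\mu\sum_{(j,f)}\frac{u_j}f\le\frac{Cz\mu\kappa^2}\zeta .
\]
The last step holds because the entries of wife profile $a$ have $u$-sum $p_am_a$ and tolerance at least $\zeta\sqrt{m_a}/\kappa$, and likewise for husbands. By Markov's inequality, with probability at least $1-\delta/4$,
\[
T_{\rm tot}\le C\mu\kappa^2/\zeta+z^{-1}\log(4/\delta)\le C\kappa^2\log(1/\delta)/\zeta^2 .
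\]
We use this constant for the cap. Then (S) fails with probability at most $\delta/2$. \qed

\paragraph{Remark~\ref{rem:fixed}.}
Since $\sum_ju_j\le\min(d_w,d_h)$, the expected number of checks is at most $\Lambda=64\mu\min(d_w,d_h)$. Let $\Lambda'=\log(4\Lambda/\delta)$. Give a check the length $k=\lceil512\Lambda'/t^2\rceil$, and let it succeed if $S_k<0$. By Hoeffding's inequality, it fails with probability at most $\delta/(4\Lambda)$ if $|D_j|\le t/4$. It succeeds with probability at most $1/2$ if $\sigma D_j\ge t$. Let the audit pass if every check succeeds and the total length is at most $C\Lambda'$ times the old cap. The proof above applies with $z/\Lambda'$ in place of $z$, and a union bound adds $\delta/4$ to the failure probability in (S). \qed

\paragraph{Blocks for the remaining lower bounds.}
Let $p=q$ on $d$ profiles, and fix a conventional trial, so that $n_j=\sum_i\pi_i(j)$. For $4\le2^k\le d$, put $r_k=2^{k-2}$ and $v_k=r_kp_{2^k}$. Block $k$ consists of the types with $2r_k<a\le3r_k<b\le4r_k$. Different blocks use different profiles, and each profile in block $k$ has share at least $p_{2^k}$.

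Suppose $\tau$ vanishes off the blocks, and let $\mathcal M_k$ be a matching within block $k$. Put mass $p_{2^k}$ on both $(a,b)$ and $(b,a)$ for each $(a,b)\in\mathcal M_k$, and put the remaining mass on the diagonal. This is a pairing, so
\begin{equation}\label{eq:match}
U(\tau)\ge\sum_kp_{2^k}\sum_{j\in\mathcal M_k}\tau_j .
\end{equation}
Let $N_k$ be the sum of $n_j$ over block $k$, so that $\sum_kN_k\le n$. Call a type in block $k$ \emph{light} if $n_j\le100N_k/r_k^2$. At least 99\% of each block is light.

Finally, the profiles in $J_k=\{a\le d:2^k\le a<2^{k+1}\}$ have total share at most $4v_k$. They satisfy
\begin{equation}\label{eq:dyadic}
\sum_{a\in J_k}a^{3/5}p_a^{4/5}\le C(r_kv_k)^{4/5},\qquad
\sum_{a\in J_k}(a\log2a)^{1/3}p_a^{2/3}\le C\big(r_kv_k\sqrt{\log2r_k}\big)^{2/3}.
\end{equation}

\paragraph{Theorem~\ref{thm:con}, lower bound.}
Put $\theta_k=\min\{1,\ 0.01\,r_k(nN_k)^{-1/4}\}$, with $\theta_k=1$ if $N_k=0$. Let $G=\sum_kv_k\theta_k$. Independently in each block, draw a uniform perfect matching and one uniform sign. Give the light types of the matching the effect $\theta_k$ times that sign. All other effects are zero.

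A light type in block $k$ has $n_j\theta_k^2\le x_k:=0.01\sqrt{N_k/n}$. Let $\tau$ and $\tau'$ be independent draws, and let $F_k$ count the types shared by their matchings in block $k$. Under $\PP_0$, the second moment of the mixture likelihood ratio is
\[
\E\prod_{i=1}^n\Big\{1+\sum_j\pi_i(j)\tau_j\tau'_j\Big\}\le\E\exp\Big(\sum_jn_j\tau_j\tau'_j\Big)\le\prod_k\E\cosh(x_kF_k).
\]
The variable $F_k$ is the number of fixed points of a uniform permutation, so $\E\binom{F_k}i\le1/i!$. Therefore
\begin{equation}\label{eq:fix}
\E y^{F_k}\le e^{y-1}\qquad(y\ge1).
\end{equation}
For $0\le x\le1$ we have $\cosh(xF)\le1+x^2e^F$. So the second moment is at most $\exp(6\sum_kx_k^2)\le e^{0.0006}$. The mixture is thus within total variation distance $0.02$ of $\PP_0$.

Suppose $G>4\eps$. By symmetry, the positive blocks carry at least half of $G$ with probability at least $1/2$. The total of $p_{2^k}\theta_k$ over matched types that are not light has mean at most $G/100$. So it exceeds $G/4$ with probability at most $0.04$. By \eqref{eq:match}, $U\ge G/4>\eps$ with probability at least $0.46$. By \eqref{eq:event}, $\mathcal E$ then has probability at most $0.59$ under the mixture and at least $0.9$ under $\PP_0$. This is a contradiction, so $G\le4\eps$.

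Let $B$ be the union of the sets $J_k$ with $\theta_k=1$. Then $p(B)\le16\eps$. Over the other blocks, H\"older's inequality gives
\[
\sum(r_kv_k)^{4/5}\le\Big(\sum r_kv_kN_k^{-1/4}\Big)^{4/5}\Big(\sum N_k\Big)^{1/5}\le(400\,\eps n^{1/4})^{4/5}n^{1/5}=C(n\eps^2)^{2/5}.
\]
Apply \eqref{eq:dyadic} and Lemma~\ref{lem:trim} with $\phi_a=a^{3/5}p_a^{-1/5}$. The profiles $a\le3$ add at most a constant, so $\lambda_{32\eps}\le C+C(n\eps^2)^{2/5}$. By \eqref{eq:base}, the second term absorbs the first. \qed

\paragraph{Theorem~\ref{thm:con}, upper bound.}
Let $\zeta=c_1\eps$ for a small absolute constant $c_1\le1/4$. Put $K=K(\zeta)$ and $\lambda=\lambda_{\zeta/2}\ge1/2$. Define
\[
z_k=k^{3/5}p_k^{4/5},\qquad w_k=p_k^2/z_k,\qquad N=\lambda^{5/2}/\zeta^2,\qquad M_k=Nz_k/\lambda .
\]
Call $\max(a,b)$ the \emph{rank} of a type. There are $2k-1$ types of rank $k$, and any pairing gives them total mass at most $2p_k$. Write $w_j=w_k$ for a type $j$ of rank $k$. Sums over $j$ in this proof are over types of rank at most $K$. Since $kw_k\le z_k$, we have $\sum_jw_j\le2\lambda$.

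\emph{Design.} Run a pilot in which both averages are within $\zeta/\lambda$ of their means with probability $0.99$. This takes at most $C\lambda^2/\zeta^2\le CN$ couples. Then run two independent copies of the following, using separate couples for each estimate.
\begin{itemize}
\item For each type of rank $k\le K$, estimate $\tau_j$ from $\lceil M_k/k\rceil$ scores.
\item For each $a\le K$, estimate the row mean $\sum_bq_b\tau_{ab}$ from $\lceil M_a\rceil$ scores, with the husband drawn from $q$. Do the same for columns.
\item Estimate $\Psi$ from $\lceil N\rceil$ scores.
\end{itemize}
In each copy, cell minus row minus column plus overall mean gives an unbiased estimate $\tilde R_j$ of $R_j(\tau)$.

This trial is conventional and has size at most $C(N+K^2)$. The profiles from $K$ to $K(\zeta/2)$ have total share above $\zeta/2$, so $\lambda\ge\frac12\zeta K^{3/5}p_K^{-1/5}$. The profiles $a\le K$ give $\lambda\ge cK^{8/5}p_K^{4/5}$. Multiplying the fourth power of the first bound by the second gives $\lambda^5\ge c\zeta^4K^4$. Thus $K^2\le CN$.

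\emph{Noise.} Let $\Sigma$ be the covariance matrix of the vector $(\sqrt{w_j}\tilde R_j)$. It is a sum of cell, row, column, and overall parts. We bound the Frobenius norm of each.

The cell part is diagonal. Since $z_k^5=k^3p_k^4$, its entries of rank $k$ are at most $kw_k/M_k=(\lambda/N)\sqrt{z_k/k}$. So its squared norm is at most $2\lambda^3/N^2$.

The row part is block diagonal, with one rank-one block for each $a$. For $k>a$ we have $p_k\le p_a$, and so $w_k/z_a\le a^{-3/5}z_k^{1/2}k^{-9/10}$. By the Cauchy--Schwarz inequality, block $a$ has norm at most
\[
\frac{aw_a+\sum_{a<k\le K}w_k}{M_a}\le\frac\lambda N\Big(\sqrt{z_a/a}+\frac{2\sqrt\lambda}a\Big).
\]
The squares sum to at most $C\lambda^3/N^2$. The column part obeys the same bound. The overall part has rank one and norm at most $2\lambda/N$. Therefore $\|\Sigma\|_F\le V:=C\lambda^{3/2}/N=C\zeta^2/\lambda$.

\emph{Interval.} Condition on the pilot, and let
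\[
\Delta=\sum_jw_jD_j^2,\qquad \hat\Delta=\sum_jw_j(\tilde R^{(1)}_j-\hat R_j)(\tilde R^{(2)}_j-\hat R_j).
\]
The copies are independent, so $\hat\Delta$ has mean $\Delta$ and variance at most $V^2+2V\Delta$. By Chebyshev's inequality, with probability at least $0.99$,
\[
|\hat\Delta-\Delta|\le10\sqrt{V^2+2V\Delta}\le\Delta/2+110V .
\]
On this event, $\bar\Delta=2\max(\hat\Delta,0)+220V$ satisfies $\Delta\le\bar\Delta\le3\Delta+440V$. For every pairing,
\[
\ip\gamma{|D|}\le16\zeta+\sum_{k\le K}2p_k\max_{\text{rank }k}|D_j|\le16\zeta+2\sqrt{\lambda\Delta},
\]
because $\sum_{k\le K}p_k^2/w_k\le\lambda$. So $I(18\zeta+2\sqrt{\lambda\bar\Delta})$ contains $[L,U]$ with probability at least $0.98$.

Under \eqref{eq:model}, the same event gives $|D_j|\le\zeta/\lambda$ for all types, and hence $\Delta\le2\zeta^2/\lambda$. The length is then at most $U-L+C\zeta$. Choosing $c_1\le1/C$ gives (S). \qed

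\paragraph{Theorem~\ref{thm:end}, lower bound.}
Use only the blocks with $r_k\ge r_*$, where $r_*\ge64$ is a large absolute constant. For a small absolute $c_0$, put $\theta_k=\min\{1,\ c_0r_k\sqrt{\log r_k/N_k}\}$, with $\theta_k=1$ if $N_k=0$. Let $G=\sum_kv_k\theta_k$.

\emph{Two priors.} Fix a block and drop its index. Let $g=\lfloor\log r/\log64\rfloor\ge1$, and let $x_i=-\theta i/g$ for $0\le i\le g$. For every polynomial $\varphi$ of degree at most $g$, Lagrange interpolation gives $\varphi(\theta)=\sum_i\ell_i\varphi(x_i)$, where
\[
|\ell_i|=\prod_{l\ne i}\frac{g+l}{|l-i|}\le\binom{2g}g\binom gi,\qquad\text{so}\qquad\sum_i|\ell_i|\le8^g\le\sqrt r .
\]
The signed measure with mass $1$ at $\theta$ and mass $-\ell_i$ at $x_i$ annihilates these polynomials. Its positive and negative parts have the common mass $(1+\sum_i|\ell_i|)/2\le\sqrt r$. Normalize them to probability laws $\Pi_1$ and $\Pi_0$. These laws have the same first $g$ moments. Also, $\Pi_0$ is supported on $[-\theta,0]$ and $\Pi_1\{\theta\}\ge r^{-1/2}$. Under prior $0$ or $1$, draw the effects of all light types independently from their block's $\Pi_0$ or $\Pi_1$. All other effects are zero.

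\emph{The priors separate $U$.} Under prior 0 we have $U\le0$. Under prior 1, suppose the types with effect $\theta$ in some block contain no matching of size $r/2$. By K\"onig's theorem, fewer than $r/2$ rows and columns cover them. Any such set of rows and columns misses at least $0.49r^2$ light types. So this event has probability at most $4^r\exp(-0.49r^{3/2})$. For large $r_*$, these probabilities sum over the blocks to at most $0.1$. By \eqref{eq:match}, $U\ge G/2$ with probability at least $0.9$.

\emph{The data do not separate the priors.} The law of the enrolled types does not depend on $\tau$. Given the types, scores from different types are independent under both mixtures. For a type with $M$ couples and effect $x$, the scores have density $\prod_{i\le M}(1+xW_i)$ with respect to uniform signs. Expand this density in the orthonormal products of the $W_i$. Between the two mixtures, the coefficients of degree $l$ agree for $l\le g$ and differ by at most $2\theta^l$ otherwise. So the total variation distance for this type is at most $\{\sum_{l>g}\binom Ml\theta^{2l}\}^{1/2}$.

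The count $M$ is a sum of independent indicators, so $\E\binom Ml\le n_j^l/l!$. For a light type, $n_j\theta^2\le100c_0^2(g+1)\log64$. If $c_0$ is small enough, then
\[
\sum_{l>g}\frac{(n_j\theta^2)^l}{l!}\le\sum_{l>g}\Big(\frac{e\,n_j\theta^2}l\Big)^l\le\sum_{l>g}64^{-6l}\le2r^{-6}.
\]
Apply Jensen's inequality and sum over the types. The two mixtures are within total variation distance $\sum_k\sqrt2/r_k\le0.1$.

\emph{Conclusion.} If $G>4\eps$, the event $\{\hat U>\eps\}$ has probability at least $0.85$ under prior 1 and at most $0.05$ under prior 0. This is impossible, so $G\le4\eps$. As before, the sets $J_k$ with $\theta_k=1$ have total share at most $16\eps$. Over the other blocks,
\[
\sum\big(r_kv_k\sqrt{\log r_k}\big)^{2/3}\le\Big(\sum r_kv_k\sqrt{\log r_k/N_k}\Big)^{2/3}\Big(\sum N_k\Big)^{1/3}\le C(n\eps^2)^{1/3}.
\]
The profiles $a<8r_*$ add at most a constant. Now \eqref{eq:dyadic}, \eqref{eq:base}, and Lemma~\ref{lem:trim} with $\phi_a=(a\log 2a)^{1/3}p_a^{-1/3}$ give $\omega_{32\eps}\le C(n\eps^2)^{1/3}$. \qed

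\paragraph{Theorem~\ref{thm:end}, upper bound.}
Let $\zeta=\eps/120$, $K=K(\zeta)$, and $\omega=\omega_{\zeta/2}$. Put $y_k=(k\log2k)^{1/3}p_k^{2/3}$, $N=\omega^3/\zeta^2$, and $M_k=Ny_k/\omega$. For each type of rank $k\le K$, let $\hat\tau_j$ be the average of $\lceil M_k/k\rceil$ scores. Set $\hat\tau_j=0$ for the other types.

The size is at most $2N+K^2$. As in the proof of Theorem~\ref{thm:con}, we have $\omega\ge c\zeta K^{1/3}p_K^{-1/3}$ and $\omega\ge cK^{4/3}p_K^{2/3}$. Hence $K^2\le CN$.

By Hoeffding's lemma, the expected largest absolute error among the types of rank $k$ is at most $\sqrt{2k\log(4k)/M_k}\le2\sqrt{k\log(2k)/M_k}$. Since $p_k\sqrt{k\log2k}=y_k^{3/2}$,
\[
\E\max_{\gamma\in\Gamma}|\ip\gamma{\hat\tau-\tau}|\le2\zeta+4\sqrt{\omega/N}\sum_{k\le K}y_k\le6\zeta .
\]
By Markov's inequality, both plug-in endpoints are within $\eps$ with probability at least $0.95$. \qed

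\paragraph{Corollary~\ref{cor:rates}.}
We have $m_a\le d_h$ and $p_am_a\le1$. So the first sum in \eqref{eq:kappa} is at most $\sqrt{d_h}$, and also at most $\sum_a\sqrt{p_a}\le\sqrt{d_w}$. By symmetry, $\kappa_s^2\le4\min(d_w,d_h)$. For uniform margins with $d_w\le d_h$, we have $m_a=(d_w/d_h)\lfloor ad_h/d_w\rfloor\ge a/2$. Also, $K_w(s)\ge3d_w/4$ for $s\le1/4$. This proves (i). The same bound on $K(s)$ gives $\lambda_s\asymp d^{4/5}$ and $\omega_s\asymp(d^2\log d)^{1/3}$, which proves (ii).

In (iii), the tail share $1-P_{a-1}$ is $O(a^{1-\nu})$, and it has exactly this order for $a\le d/2$. So $K(s)\asymp\eps^{-1/(\nu-1)}$ for both $s=c\eps$ and $s=C\eps$. The table follows by summing $a^{1/2-\nu}$, $a^{(3-4\nu)/5}$, and $a^{(1-2\nu)/3}(\log2a)^{1/3}$ up to $K(s)$. \qed

\paragraph{Worked example.}
In the first row, draw types from the true pairing, or from the independent pairing if additivity is assumed. By Hoeffding's inequality, the mean score is within $0.05$ of the target with probability $0.95$ once $n\ge800\log40\approx2951.1$.

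For the second row, the 18 cyclic shifts split the types into 18 perfect matchings. One of them has expected count at most $n/18$ under $\PP_0$. Give it the effect $\theta>0.1$, so that $U=\theta$. By \eqref{eq:kl}, \eqref{eq:event}, and the data processing inequality,
\[
-\frac n{36}\log(1-\theta^2)\ge0.9\log\frac{0.9}{0.05}+0.1\log\frac{0.1}{0.95}>2.376 .
\]
Letting $\theta\downarrow0.1$ gives $n>8500$.

For the third row, put the effect $\theta>0.1$ on a uniform perfect matching. By \eqref{eq:fix}, the mixture likelihood ratio has second moment at most $\exp\{\exp(n\theta^2/324)-1\}$. By \eqref{eq:event} and the Cauchy--Schwarz inequality, that moment is at least $0.95^2/0.1$. Letting $\theta\downarrow0.1$ gives $n\ge32400\log(1+\log9.025)>37600$. \qed

\end{document}
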